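# Collapse of differentially private support vector data description under random Fourier features

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private support vector data description (SVDD) maps the data to $F$ random Fourier features, computes a sphere center, and adds Laplace noise. We ask whether the center still describes the data before the noise is added. Let $\rho$ be the squared norm of the center under the exact Gaussian kernel. We show that the critical number of features is of order $1/\rho$, on every dataset and in every dimension, up to a slack in the penalty parameter. Well above this number the center is recovered, and well below it the center collapses toward the origin. For large samples from a density, the center is *exactly zero* except with probability of order $F\rho$. The released support function and its equilibrium points are then those of pure noise, whatever the privacy budget. We deduce that the algorithm has sample complexity of order $\rho^{-3/2}/\epsilon$. Exact collapse follows from a theorem on trigonometric polynomials: for $m$ Gaussian frequencies in $\mathbb R^d$, the largest zero-free ball, over all choices of coefficients, has radius of order $m^{1/d}$.

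**Keywords:** Differential privacy, Support vector data description, Random Fourier features, Equilibrium points, Trigonometric polynomials

## Chapter 1. Introduction

### 1.1 Problem Description: The Center Before the Noise

SVDD [16] summarizes a dataset by the center of an enclosing sphere in a kernel space. Park [9] builds a private classifier on this summary. The Gaussian kernel is replaced by $F$ random Fourier features, SVDD is solved with these features, and Laplace noise is added to the center. The squared distance to the noisy center is the support function. Its local minima, the equilibrium points (EPs), divide the input space into basin cells, which are labeled by a noisy vote.

The noise grows with $F$, so privacy favors few features. However, the error bound of [9, Theorem 4.4] only compares the noisy solution with the noiseless solution *for the same features*. This leaves a question: **how many features does private SVDD need on a given dataset, and what does it release when it has fewer?**

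### 1.2 The Collapse of the Sphere Center

One might expect only a gradual loss of accuracy, as for a kernel density estimate, whose random-feature version is unbiased. SVDD behaves differently because it chooses its weights after seeing the frequencies, and it chooses them to make the center short. With few frequencies, it can find weights under which every feature cancels. The center is then the origin and the noiseless support function is constant. We call this *collapse*.

### 1.3 Research Motivation and Contribution

Let $a_F$ be the noiseless center with $F$ features and penalty $C$. Let $\rho_C$ be the squared norm of the exact kernel center, and fix $1\le C'<C$. Our contributions are the following.

- On every dataset, $\mathbb E\|a_F\|=O(\sqrt F\,\rho_{C'})$, while the center is recovered once $F\gg\log(eC)/\rho_C$. The constants do not depend on the data, dimension or bandwidth (Theorems 4.2 and 4.4).
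- On large samples from a density, $\Pr(a_F\ne0)$ has order $\min\{1,F\rho_C\}$ (Theorem 5.4).
- We find the optimal order of the zero-free radius of trigonometric polynomials with random frequencies (Theorem 5.3).
- If $\rho_{C'}$ is small and $n\epsilon\ll\rho_{C'}^{-3/2}$, then for every $F$ the private center is, with high probability, no better than the origin. If $n\epsilon\gg\rho_C^{-3/2}$, a suitable $F$ makes it nearly optimal (Theorem 6.2).

For fixed $C$, the upper and lower bounds match whenever $\rho_{C'}$ and $\rho_C$ are comparable. Section 5.3 verifies this for samples from a density.

### 1.4 Organization of the Paper

Chapter 2 reviews related work and Chapter 3 fixes notation. Chapter 4 treats arbitrary datasets, and Chapter 5 proves exact collapse for continuous data. Chapter 6 gives the consequences for the private release. Chapter 7 concludes.

## Chapter 2. Literature Review

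### 2.1 Random features in support vector methods

Rahimi and Recht [10] introduced random Fourier features, and Sriperumbudur and Szabó [13] found their optimal uniform approximation rate. Uniform approximation of the kernel gives the sufficient feature counts used by Rubinstein et al. [11] for private SVM and by Suk and Kpotufe [15] for one-class SVM. Wagner et al. [17] combine the same features with Laplace noise for density estimation. Li et al. [8] give feature counts for supervised risk.

Lower bounds are known for spectral approximation [2] and for preserving kernel distances [4]. They concern specially chosen inputs, whereas Theorem 4.2 applies to each dataset. Theorem 4.4 adapts the familiar principle that the inverse squared margin is a sufficient dimension [3].

Wendel [18] computed the probability that independent symmetric points contain the origin in their convex hull. Our feature vectors have neither property. The "hypersphere collapse" of deep SVDD [12] is a different effect, in which a trained feature map becomes constant.

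### 2.2 Zeros of trigonometric polynomials

Kozma and Oravecz [7] showed that a real trigonometric polynomial with frequencies $\pm\omega_j\neq0$ vanishes in every ball of radius $O(\sum_j1/|\omega_j|)$. They remove one frequency at a time by convolving with a positive measure. Steinerberger [14] removes all frequencies of equal length together. For $m$ standard Gaussian frequencies, both arguments give a radius of order at least $m$.

We borrow their convolution step, but remove a whole separated set at once, using near-orthogonality in the manner of Ingham [6]. Our partition into increasingly separated sets is a packing coloring [5], which we control by a Peierls-type count of trees.

## Chapter 3. Preliminaries

### 3.1 Private support vector data description

Let $P_n$ be the empirical measure of $x_1,\dots,x_n\in\mathbb R^d$, and let $K(x,y)=e^{-\gamma|x-y|^2}$. For a finite real measure $\beta$, write
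$$\widetilde\beta(\omega)=\int e^{i\omega\cdot x}d\beta(x),\qquad U^\beta(x)=\int K(x,y)\,d\beta(y),\qquad I(\beta)=\int U^\beta d\beta .$$
The dual feasible set $\mathcal B_C$ of SVDD consists of the probability measures $\beta\le CP_n$. Since $K(x,x)=1$, the dual problem minimizes $I$ over $\mathcal B_C$. Its minimizer $\beta^*$ gives a center of squared norm $\rho_C=I(\beta^*)$.

Let $F=2m$, and draw $\omega_1,\dots,\omega_m$ independently from $N(0,2\gamma I_d)$. We identify $\mathbb C^m$ with $\mathbb R^F$, use the real inner product, and set
$$\phi(x)=m^{-1/2}(e^{i\omega_j\cdot x})_{j\le m},\qquad \phi(\beta)=\int\phi\,d\beta .$$

**Algorithm 1** (Private SVDD [9])

1. Draw the frequencies.
2. Compute the point $a_F$ of least norm in $\{\phi(\beta):\beta\in\mathcal B_C\}$.
3. Release the frequencies and $\hat a=a_F+\lambda\zeta$, where $\zeta$ has independent standard Laplace coordinates and $\lambda=2C\sqrt F/(n\epsilon)$.

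**Definition 3.1.** *(Margin and objective)* For $a\in\mathbb R^F$, let
$$M(a)=\min_{\beta\in\mathcal B_C}\langle a,\phi(\beta)\rangle,\qquad J(a)=\max_{\beta\in\mathcal B_C}\int\|\phi-a\|^2d\beta=1+\|a\|^2-2M(a).$$

Thus $J(a)$ is the SVDD objective at center $a$ with the radius optimized. The origin has objective $1$, and the optimal value for the exact kernel is $1-\rho_C$. If $M(a)\le0$, no positive multiple of $a$ improves on the origin.

### 3.2 Basic properties

**Property 1.** *(Optimality)* The first-order conditions give $M(a_F)=\|a_F\|^2$, and $\int U^{\beta^*}d\beta\ge\rho_C$ for all $\beta\in\mathcal B_C$. In particular, $a_F=0$ if $M(a)\le 0$ for all $a$.

**Property 2.** *(Moments)* For $\omega\sim N(0,2\gamma I_d)$,
$$\mathbb E\,\widetilde\beta(\omega)e^{-i\omega\cdot x}=U^\beta(x),\qquad \mathbb E|\widetilde\beta(\omega)|^2=I(\beta).$$
If $\beta\ge0$ and $t\ge1$, then $\mathbb E|\widetilde\beta(t\omega)|^2=\iint K^{t^2}d\beta\,d\beta\le I(\beta)$.

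**Property 3.** *(Relative deviations [1], with Sauer's lemma)* For an i.i.d. sample from $P$ and a class of sets $H$ with VC dimension at most $v$,
$$\Pr\Big(\sup_H\frac{P(H)-P_n(H)}{\sqrt{P(H)}}>t\Big)\le4(2n+1)^ve^{-nt^2/4}.$$

## Chapter 4. Collapse and recovery on arbitrary datasets

In this chapter the dataset is fixed and only the frequencies are random.

### 4.1 Collapse with few features

Fix $1\le C'<C$, and choose $\eta\in(0,1/2]$ with $(1+\eta)/(1-\eta)^2\le C/C'$. Put $\kappa=2\rho_{C'}/\eta$. We first construct a measure that can be reweighted without leaving $\mathcal B_C$.

**Lemma 4.1.** *(Reference measure) There is a probability measure $\mu$ on the data, not depending on the frequencies, with the following properties.*

1. *$U^\mu\le\kappa$ on the support of $\mu$, and $I(h\mu)\le\kappa\int h^2d\mu$ for every real function $h$.*
2. *If $|g-1|\le\eta$, then $g\mu/\int g\,d\mu\in\mathcal B_C$.*
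3. *If $f=\langle a,\phi\rangle$ satisfies $\int f\,d\mu\le\eta\int|f|\,d\mu$, then $M(a)\le0$.*

**Proof** Let $\beta'$ minimize $I$ over $\mathcal B_{C'}$. By Markov's inequality, the set $\{U^{\beta'}\le\rho_{C'}/\eta\}$ has $\beta'$-measure at least $1-\eta$. Let $\mu$ be $\beta'$ conditioned on this set. Then $\mu\le\beta'/(1-\eta)$, which gives part 2 and the bound on $U^\mu$. The bound on $I(h\mu)$ follows from $K\ge0$ and $2h(x)h(y)\le h(x)^2+h(y)^2$. For part 3, use part 2 with $g=1-\eta\operatorname{sign}f$. ∎

**Theorem 4.2.** *(Collapse) For every dataset and every even $F$,*
$$\mathbb E\|a_F\|\le40\,\eta^{-2}\sqrt F\,\rho_{C'},\qquad \Pr(a_F\ne0)\le16\,\eta^{-3}F^2\rho_{C'}.$$

**Proof** We begin with the expectation. If $m\kappa>1$, then $\mathbb E\|a_F\|\le\mathbb E\|\phi(\mu)\|\le\sqrt\kappa\le\sqrt m\,\kappa$, which suffices. So assume $m\kappa\le1$.

We subtract from $\mu$ its components at the sampled frequencies. Set
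$$z_j=\widetilde\mu(\omega_j),\qquad u_j(x)=2\operatorname{Re}(z_je^{-i\omega_j\cdot x}),\qquad u=\sum_ju_j,\qquad v_j=u-u_j .$$
On the support of $\mu$, Property 2 gives $0\le\mathbb Eu_j\le2\kappa$ and $\mathbb Eu_j^2\le4\kappa$. Writing $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, independence gives
$$\mathbb E\|v_j\|_\mu^2\le4m\kappa+4m^2\kappa^2\le8m\kappa. \tag{4.1}$$

Let $T$ clip a real number to $[-\eta,\eta]$, and let $g=1-T(u)$. For real $v,w$,
$$|T(v+w)-T(v)-w|\le|w|(|v|+|w|)/\eta,$$
because the left side is at most $|w|$ and vanishes when $|v|+|w|\le\eta$. Also $\widetilde{u_j\mu}(\omega_j)=z_j+\bar z_j\widetilde\mu(2\omega_j)$. Taking $v=v_j$ and $w=u_j$, the term $z_j$ cancels in $\widetilde{g\mu}(\omega_j)$. Hence $|\widetilde{g\mu}(\omega_j)|\le X_j+Y_j$, where
$$X_j=\big|\widetilde{T(v_j)\mu}(\omega_j)\big|+\frac2\eta|z_j|\,\|v_j\|_\mu,\qquad Y_j=|z_j|\,|\widetilde\mu(2\omega_j)|+\frac4\eta|z_j|^2 .$$

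The function $v_j$ is independent of $\omega_j$. Property 2, Lemma 4.1 and (4.1) therefore give
$$(\mathbb EX_j^2)^{1/2}\le(1+2/\eta)\sqrt{8m}\,\kappa\le9\sqrt m\,\kappa/\eta .$$
Cauchy–Schwarz and Property 2 give $\mathbb EY_j\le5\kappa/\eta$. Bounding the Euclidean norm of $(Y_j)$ by its sum, we obtain
$$\mathbb E\|\phi(g\mu)\|\le\Big(\frac1m\sum_j\mathbb EX_j^2\Big)^{1/2}+\frac1{\sqrt m}\sum_j\mathbb EY_j\le\frac{14\sqrt m\,\kappa}\eta .$$
By Lemma 4.1, $\|a_F\|\le2\|\phi(g\mu)\|$. The first bound follows.

For the second bound, let $\Lambda=\{\pm\omega_j\}$, and put
$$G=\big(\widetilde\mu(\xi-\xi')\big)_{\xi,\xi'\in\Lambda},\qquad S=\sum_{\xi\in\Lambda}|\widetilde\mu(\xi)|^2 .$$
Each off-diagonal difference is distributed as $\sqrt2\,\omega_1$ or $2\omega_1$. Thus $\mathbb E\|G-\mathrm{Id}\|_{\rm HS}^2\le F^2\kappa$ and $\mathbb ES\le F\kappa$. Except with probability $8F^2\kappa/\eta^2$, we have both $\|G-\mathrm{Id}\|\le1/2$ and $S\le\eta^2/(4F)$. On this event, every real $f=\sum_{\xi\in\Lambda}c_\xi e^{i\xi\cdot x}$ satisfies
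$$\tfrac12\|c\|^2\le\int f^2d\mu\le\sqrt F\,\|c\|\int|f|\,d\mu .$$
Hence $\int f\,d\mu\le\|c\|\sqrt S\le\eta\int|f|\,d\mu$. Lemma 4.1 and Property 1 give $a_F=0$. ∎

The first bound says that $\|a_F\|/\sqrt{\rho_{C'}}$ tends to zero in mean as $F\rho_{C'}\to0$. The slack between $C'$ and $C$ supplies the freedom to reweight, which is absent at $C=1$. For hard-margin SVDD it costs nothing: all $C\ge n$ give the same problem, so we may take $C'=n$, $C=6n$ and $\eta=1/2$.

### 4.2 Recovery with many features

**Lemma 4.3.** *Let $t>0$, and let $Z$ be a random function with $\mathbb Ee^{tZ(x_i)}\le e^c$ for all $i$. Then*
$$\mathbb E\max_{\beta\in\mathcal B_C}\int Z\,d\beta\le\frac{\log C+c}{t}.$$

**Proof** For each $\beta$, Jensen's inequality gives $\exp(t\int Z\,d\beta)\le C\int e^{tZ}dP_n$. Maximize, take expectations, and use Jensen's inequality again. ∎

**Theorem 4.4.** *(Recovery) Let $C>1$ and $L=\log(eC)$. Let $a^\circ=\phi(\beta^*)$ be the center formed with the exact kernel's weights. Then*
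$$\max\Big\{\mathbb E\big|\|a_F\|^2-\rho_C\big|,\ \mathbb E\|a_F-a^\circ\|^2\Big\}\le6\rho_C\sqrt{\frac{L}{F\rho_C}} .$$

**Proof** Write $\rho=\rho_C$ and $\delta=\|a^\circ\|^2-\|a_F\|^2$. By Property 1, $\delta\ge\|a_F-a^\circ\|^2$. The quantity $\|a^\circ\|^2$ is an average of $m$ independent variables in $[0,1]$ with mean $\rho$, so its variance is at most $\rho/m$. Since $1+4\sqrt{\log C}\le\sqrt{17L}$, it suffices to prove
$$\mathbb E\delta\le4\sqrt{\rho\log C/m}. \tag{4.2}$$
This follows from $\mathbb E\delta\le\rho$ when $m\rho<\log C$, so assume $m\rho\ge\log C$.

Let $Z=U^{\beta^*}-\langle a^\circ,\phi\rangle$. We have
$$\|a_F\|^2\ge2\langle a^\circ,a_F\rangle-\|a^\circ\|^2\ge2M(a^\circ)-\|a^\circ\|^2,$$
and Property 1 gives $M(a^\circ)\ge\rho-\max_\beta\int Z\,d\beta$. Therefore $\mathbb E\delta\le2\,\mathbb E\max_\beta\int Z\,d\beta$.

For fixed $x$, the value $\langle a^\circ,\phi(x)\rangle$ averages $m$ independent variables in $[-1,1]$, each with mean $U^{\beta^*}(x)$ and second moment at most $\rho$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{tZ(x)}\le e^{t^2\rho/m}$ for $0<t\le m$. Lemma 4.3 with $t=\sqrt{m\log C/\rho}$ proves (4.2). ∎

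## Chapter 5. Exact collapse on continuous data

Theorem 4.2 gives an exactly zero center when $F\ll\rho^{-1/2}$. For continuous data we now extend this to the full range $F\ll1/\rho$. The obstacle is that, beyond $\rho^{-1/2}$ features, some frequencies nearly coincide and the matrix $G$ becomes ill-conditioned.

We say that a measure $\nu$ *annihilates* a set of frequencies if $\widetilde\nu$ vanishes on it. The proof has three phases: (I) annihilating a separated set, (II) splitting random frequencies into separated sets, and (III) passing to the sample.

### 5.1 Phase I: Annihilating separated frequencies

**Lemma 5.1.** *There is a constant $b_d$ with the following property. Let $\Lambda=-\Lambda$ be a finite set containing $0$ whose points are at mutual distance at least $r$. Then a probability measure on the ball $B(0,b_d/r)$ annihilates $\Lambda\setminus\{0\}$.*

**Proof** Fix an even smooth probability density supported in the unit ball, and let $\psi$ be its dilation to radius $b_d/r$. Then $|\widetilde\psi(\xi)|=O_d((b_d|\xi|/r)^{-d-1})$. A ball of radius $2^kr$ contains $O_d(2^{kd})$ points of $\Lambda$. Summing over dyadic shells and taking $b_d$ large, we obtain
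$$\sum_{\xi'\in\Lambda\setminus\{\xi\}}|\widetilde\psi(\xi-\xi')|\le\tfrac14\qquad(\xi\in\Lambda).$$

By a Neumann series, the system $\sum_{\xi'}\widetilde\psi(\xi-\xi')c_{\xi'}=\mathbf 1_{\xi=0}$ has a unique solution, and $\sum_\xi|c_\xi-\mathbf 1_{\xi=0}|\le1/3$. By uniqueness, $c$ is real and even. Hence $q(x)=\sum_\xi c_\xi e^{-i\xi\cdot x}$ is real and at least $2/3$. The measure $q\psi\,dx$ has the required properties. ∎

### 5.2 Phase II: Coloring random frequencies

Put $\omega_0=0$ and $\operatorname{dist}(i,j)=\min_\pm|\omega_i\pm\omega_j|$. The *weight* of the edge $ij$ is the least integer $\ell\ge1$ with $\operatorname{dist}(i,j)\le2^\ell$. A nonempty set $W\subseteq\{1,\dots,m\}$ is *crowded* if $W\cup\{0\}$ has a spanning tree of total weight at most $2|W|$.

**Lemma 5.2.** *(Deterministic criterion) If no set is crowded, then a probability measure on $B(0,b_d)$ annihilates $\omega_1,\dots,\omega_m$.*

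**Proof** For $k=1,2,\dots$, give color $k$ to a maximal set of uncolored indices whose mutual distances exceed $2^k$. Every index in $\{1,\dots,m\}$ eventually receives a color. By maximality, an index of color greater than $k$ lies within $2^k$ of an index of color $k$.

We claim that every index $j$ of color $k$ has $|\omega_j|>2^k$. Suppose instead that $j^*$ has color $k^*$ and $|\omega_{j^*}|\le2^{k^*}$. Start with $W_{k^*}=\{j^*\}$. For $k=k^*-1,\dots,1$, choose for each member of $\bigcup_{l>k}W_l$ an index of color $k$ within distance $2^k$. Let $W_k$ be the set of chosen indices, and let $W=\bigcup_kW_k$.

Let $\Gamma_k$ be the graph on $W$ formed by the edges of weight at most $k$. For $1\le k\le k^*$, every component of $\Gamma_k$ meets $W_k$. Indeed, a vertex of color greater than $k$ has a neighbor in $W_k$. A vertex of color $l<k$ is within $2^l$ of a vertex of higher color, and repeating this step reaches a color of at least $k$. Thus $\Gamma_k$ has at most $|W_k|$ components.

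Choose spanning forests of $\Gamma_1\subseteq\dots\subseteq\Gamma_{k^*}$, each extending the previous one. The last is a tree on $W$ with at most $|W_k|-1$ edges of weight greater than $k$. Its total weight is therefore at most
$$(|W|-1)+\sum_{k=1}^{k^*}(|W_k|-1)=2|W|-1-k^* .$$
Joining $j^*$ to $0$ adds at most $k^*$. So $W$ is crowded, a contradiction, and the claim holds.

By the claim, the set consisting of $0$ and the frequencies $\pm\omega_j$ of color $k$ is $2^k$-separated. Lemma 5.1 gives a probability measure $\nu_k$ on $B(0,b_d2^{-k})$ annihilating these frequencies. The convolution of the finitely many $\nu_k$ annihilates all frequencies and is supported in $B(0,b_d)$. ∎

**Theorem 5.3.** *(Zeros for random frequencies) Let $\omega_1,\dots,\omega_m\in\mathbb R^d$ be independent with densities bounded by $h$, and let $r>0$. Except with probability $A_d\,mh/r^d$, where $A_d$ depends only on $d$, a probability measure on $B(0,r)$ annihilates all $\omega_j$. On this event, every real trigonometric polynomial with frequencies $\pm\omega_j$ has a zero in every closed ball of radius $r$.*

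**Proof** By scaling we may take $r=b_d$. We bound the probability that a crowded set of size $s$ exists.

There are at most $m^s/s!$ choices of $W$. There are $(s+1)^{s-1}\le e^ss!$ trees on $W\cup\{0\}$, and $\binom{2s}s\le4^s$ ways to give the edges positive integer weights $\ell_e$ with sum at most $2s$. Fix these choices and reveal the frequencies outward from the root $0$. Each must fall in one of two balls of radius $2^{\ell_e}$ determined by its parent. If $V_d$ is the volume of the unit ball, this has probability at most
$$\prod_e2hV_d2^{d\ell_e}\le(2hV_d4^d)^s .$$

With $t=8e\,4^dV_d\,mh$, a crowded set therefore exists with probability at most $\min\{1,\sum_{s\ge1}t^s\}\le2t$. Otherwise Lemma 5.2 gives the measure $\nu$. Each polynomial $f$ in the statement then satisfies $\int f(x+y)\,d\nu(y)=0$ for every $x$, so it vanishes somewhere in $B(x,r)$. ∎

The bound is optimal. If some $|\omega_j|<1/r$, then $\cos(\omega_j\cdot x)>0$ on $B(0,r)$. For standard Gaussian frequencies and $r\ge1$, this has probability at least $1-\exp(-c_dm/r^d)$ with $c_d>0$. The largest zero-free radius thus has order $m^{1/d}$ in probability.

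### 5.3 Phase III: Passing to the sample

**Theorem 5.4.** *(Exact collapse) Let the data be i.i.d. from a density $p$ that is bounded, compactly supported and continuous almost everywhere. Let $C>1$. There is $A=A(p,C)$ such that, whenever $\gamma\ge1$ and $n\ge AF^2\log(2n)$,*
$$A^{-1}\min\{1,F\gamma^{-d/2}\}\le\Pr(a_F\ne0)\le AF\gamma^{-d/2}+e^{-n/(AF)} .$$

**Proof** Let $P$ be the law with density $p$. Choose $\theta\in(0,1/2)$ with $C(1-\theta)(1-2\theta)\ge1$. The functions $p_r(x)=\inf_{|y-x|<2r}p(y)$ increase to $p$ almost everywhere as $r\downarrow0$. Fix $r$ with $\int p_r\ge1-\theta$.

The frequency density is at most $(4\pi\gamma)^{-d/2}$. By Theorem 5.3, except with probability $AF\gamma^{-d/2}$, the origin lies in the convex hull of $\phi(B(0,r))$. Carathéodory's theorem then gives an annihilating probability measure
$$\nu=\sum_{l=0}^F\nu_l\delta_{y_l},\qquad|y_l|\le r .$$

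Condition on such frequencies and put $\tau=\theta/(F+1)$. The sets $H=\{\langle a,\phi\rangle\le u\}$ form a class of VC dimension at most $F+1$. By Property 3 with $t=\theta\sqrt\tau$,
$$P_n(H)\ge(1-\theta)P(H)\quad\text{for all such }H\text{ with }P(H)\ge\tau, \tag{5.1}$$
except with probability $4(2n+1)^{F+1}e^{-\theta^3n/(4F+4)}$. For large $A$ this is at most $e^{-n/(AF)}$. Assume (5.1).

Fix any $f=\langle a,\phi\rangle$. Let $s$ be the least number with $P(f\le s)\ge\tau$, so that $P(f<s)\le\tau$. Define
$$E=\{x:f(x+y_l)\ge s\text{ for all }l\}.$$
Since $p_r(x)\le p(x+y_l)$ for each $l$, we have $\int_{E^c}p_r\le(F+1)\tau=\theta$. The measure $(\mathbf 1_Ep_r)*\nu$ therefore has mass at least $1-2\theta$. It is dominated by $P$, it is carried by $\{f\ge s\}$, and $f$ has integral zero against it. Normalize it to a probability measure $Q$. Then
$$Q(f\le u)\le CP_n(f\le u)\qquad\text{for every }u .$$
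For $u<s$ the left side is zero, and for $u\ge s$ this follows from (5.1) and the choice of $\theta$.

Let $\beta\in\mathcal B_C$ fill the records to their allowed weight in increasing order of $f$. Then
$$\beta(f\le u)=\min\{1,CP_n(f\le u)\}\ge Q(f\le u)$$
for every $u$, so $\int f\,d\beta\le\int f\,dQ=0$. Hence $M(a)\le0$ for all $a$, and $a_F=0$ by Property 1.

For the lower bound, let $p$ be supported in $B(0,R)$ with $R\ge1$. Each event $|\omega_j|<1/R$ has probability at least $c\gamma^{-d/2}$, where $c=c(d,R)>0$. If any of them occurs, then $\cos(\omega_j\cdot x_i)>1/2$ for all $i$, so $\|a_F\|\ge1/(2\sqrt m)$. Independence finishes the proof. ∎

The scale $\gamma^{-d/2}$ is that of $\rho_C$. Indeed, cover the support by $N=O(\gamma^{d/2})$ disjoint cubes of side $\gamma^{-1/2}$. Within a cube $K\ge e^{-d}$, so Cauchy–Schwarz gives $\rho_C\ge e^{-d}/N$. In the other direction,
$$\mathbb E\rho_C\le\mathbb EI(P_n)\le n^{-1}+\|p\|_\infty(\pi/\gamma)^{d/2}.$$
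For $n\ge\gamma^{d/2}$, every $\rho_C$ with $C\ge1$ therefore has order $\gamma^{-d/2}$ in probability.

The last paragraph of the proof also gives $\mathbb E\|a_F\|\ge c'\sqrt F\,\gamma^{-d/2}$ for $F\le\gamma^{d/2}$. So the first bound of Theorem 4.2 has the optimal order throughout this range.

## Chapter 6. Releasing the differentially private model

### 6.1 Support function and equilibrium points

**Corollary 6.1.** *(Pure noise) Under the hypotheses of Theorem 5.4, the following holds except with probability $AF\gamma^{-d/2}+e^{-n/(AF)}$. For every $\epsilon>0$, the EPs and basin cells of the released support function are exactly those of $-\langle\zeta,\phi(x)\rangle$, a function independent of the data.*

**Proof** When $a_F=0$, the support function is $1+\lambda^2\|\zeta\|^2-2\lambda\langle\zeta,\phi(x)\rangle$. Additive constants and positive factors do not change the trajectories of a gradient system. ∎

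The data still determine which cells are occupied and how they are labeled. The classifier of [9] can thus remain accurate under collapse, but it is then voting on a data-independent partition, and the budget spent on the center is wasted.

### 6.2 Sample complexity

**Theorem 6.2.** *(Sample complexity) Fix any dataset and $1\le C'<C$.*

*(a) There is $A$, depending only on $C/C'$, such that for every even $F$,*
$$\Pr\big(M(\hat a)>0\big)\le A\Big(\frac{n\epsilon\,\rho_{C'}^{3/2}}C+\sqrt{\rho_{C'}}\Big)^{1/3}.$$

*(b) Let $0<\alpha<1$, $0<\rho_0\le\rho_C$ and $L=\log(eC)$. Let $F$ be the least even integer with $F\ge144L/(\alpha^2\rho_0)$. If*
$$n\epsilon\ge1000\,CL^{3/2}\alpha^{-5/2}\rho_0^{-3/2},$$
*then $\mathbb EJ(\hat a)\le1-(1-\alpha)\rho_C$.*

**Proof** (a) Take $\mu,\eta,\kappa$ from Section 4.1. Let $f=\langle\hat a,\phi\rangle$, and let $\theta$ be the quantity in parentheses.

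Since $\|\phi(x)\|=1$, the characteristic function of $\langle\zeta,\phi(x)\rangle$, given the frequencies, is
$$\prod_{l=1}^F(1+t^2\phi_l(x)^2)^{-1}\le(1+t^2)^{-1}.$$
Its density is thus at most $1/2$, and $\Pr(|f(x)|\le2s\lambda)\le2s$ for $s>0$. If $\int|f|\,d\mu\le s\lambda$, then $\mu(|f|\le2s\lambda)\ge1/2$. Markov's inequality gives
$$\Pr\Big(\int|f|\,d\mu\le s\lambda\Big)\le4s .$$

Next, $|\int f\,d\mu|\le\|a_F\|\,\|\phi(\mu)\|+\lambda|\langle\zeta,\phi(\mu)\rangle|$. By Cauchy–Schwarz, Theorem 4.2 and $\sqrt F=\lambda n\epsilon/(2C)$,
$$\mathbb E\Big|\int f\,d\mu\Big|^{1/2}\le\big(\sqrt\kappa\;\mathbb E\|a_F\|\big)^{1/2}+\lambda^{1/2}(2\kappa)^{1/4}=O_\eta\big(\sqrt{\lambda\theta}\big).$$
Lemma 4.1 now gives
$$\Pr(M(\hat a)>0)\le4s+\Pr\Big(\int f\,d\mu>\eta s\lambda\Big)\le4s+O_\eta\big(\sqrt{\theta/s}\big).$$
Take $s=\theta^{1/3}$.

(b) We have $\mathbb Ee^{-\langle\zeta,\phi(x)\rangle/2}\le4/3$, so Lemma 4.3 gives $\mathbb EM(\zeta)\ge-2L$. Also
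$$M(\hat a)\ge\|a_F\|^2+\lambda M(\zeta),\qquad \mathbb E\|\hat a\|^2=\mathbb E\|a_F\|^2+2F\lambda^2 .$$
Therefore
$$\mathbb EJ(\hat a)\le1-\mathbb E\|a_F\|^2+4L\lambda+2F\lambda^2 .$$
Theorem 4.4 gives $\mathbb E\|a_F\|^2\ge(1-\alpha/2)\rho_C$. Since $F\le146L/(\alpha^2\rho_0)$, the hypothesis gives $\lambda\le\alpha^{3/2}\rho_0/(40L)$. The last two terms then sum to less than $\alpha\rho_0/2$. ∎

Both parts remain true if $\hat a$ is rescaled into the unit ball, since this preserves the sign of $M$ and does not increase $J$. For the densities of Theorem 5.4, with $C$ and $\epsilon$ fixed and $\gamma\to\infty$, the critical sample size has order $\gamma^{3d/4}$.

### 6.3 Comparison to previous results

Uniform approximation of the kernel to accuracy $\rho$, the route of [10, 11, 13, 15], requires at least order $\rho^{-2}$ features. For SVDD the right order is $\rho^{-1}$.

The guarantee of [17] for private density estimation with Fourier features, taken at accuracy $\rho$, asks for $n\epsilon$ of order $\rho^{-2}$. That guarantee concerns pointwise error. For the SVDD objective, Theorem 6.2 gives $\rho^{-3/2}$, with a matching lower bound over all choices of $F$. This lower bound concerns Algorithm 1, not all private mechanisms.

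Theorem 5.4 also applies to classification. Suppose two classes each satisfy its hypotheses and $F\ll\gamma^{d/2}$. Then with high probability both feature hulls contain the origin. No hyperplane strictly separates them, even if the two densities have disjoint supports.

## Chapter 7. Conclusion

### 7.1 Conclusion

The squared norm $\rho$ of the exact SVDD center determines what its private version needs: order $1/\rho$ features and order $\rho^{-3/2}/\epsilon$ records. With fewer features the optimizer cancels the signal before any noise is added. On continuous data the cancellation is exact with high probability, and neither more records nor a larger privacy budget restores it.

### 7.2 Future Work

Two questions remain open. On arbitrary datasets with $\rho^{-1/2}\ll F\ll\rho^{-1}$, we proved that the center is negligible, but not that it is exactly zero. In Theorem 5.4, the constant depends on the density and the dimension, and we do not know whether nearly linear sample size in $F$ suffices.

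## Bibliography

[1] M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 47:207–217, 1993.

[2] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh. Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. In *ICML*, 2017.

[3] M.-F. Balcan, A. Blum, and S. Vempala. Kernels as features: On kernels, margins, and low-dimensional mappings. *Machine Learning*, 65:79–94, 2006.

[4] K. Cheng, S. H.-C. Jiang, L. Wei, and Z. Wei. On the relative error of random Fourier features for preserving kernel distance. In *ICLR*, 2023.

[5] W. Goddard and H. Xu. The S-packing chromatic number of a graph. *Discussiones Mathematicae Graph Theory*, 32:795–806, 2012.

[6] A. E. Ingham. Some trigonometrical inequalities with applications to the theory of series. *Mathematische Zeitschrift*, 41:367–379, 1936.

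[7] G. Kozma and F. Oravecz. On the gaps between zeros of trigonometric polynomials. *Real Analysis Exchange*, 28(2):447–454, 2002/03.

[8] Z. Li, J.-F. Ton, D. Oglic, and D. Sejdinovic. Towards a unified analysis of random Fourier features. *Journal of Machine Learning Research*, 22, 2021.

[9] J. Park. *Differentially private multi-class classification using kernel supports and equilibrium points*. Master's thesis, Seoul National University, 2022.

[10] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

[11] B. I. P. Rubinstein, P. L. Bartlett, L. Huang, and N. Taft. Learning in a large function space: Privacy-preserving mechanisms for SVM learning. *Journal of Privacy and Confidentiality*, 4(1):65–100, 2012.

[12] L. Ruff et al. Deep one-class classification. In *ICML*, 2018.

[13] B. K. Sriperumbudur and Z. Szabó. Optimal rates for random Fourier features. In *NIPS*, 2015.

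[14] S. Steinerberger. Local sign changes of polynomials. *arXiv:2301.07031*, 2023.

[15] J. Suk and S. Kpotufe. An efficient variant of one-class SVM with lifelong online learning guarantees. *arXiv:2512.11052*, 2025.

[16] D. M. J. Tax and R. P. W. Duin. Support vector data description. *Machine Learning*, 54(1):45–66, 2004.

[17] T. Wagner, Y. Naamad, and N. Mishra. Fast private kernel density estimation via locality sensitive quantization. In *ICML*, 2023.

[18] J. G. Wendel. A problem in geometric probability. *Mathematica Scandinavica*, 11:109–111, 1962.
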